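\documentclass{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{natbib,mathtools,amssymb,amsthm,hyperref}
\usepackage[ruled,noline,noend]{algorithm2e}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\e}{\varepsilon}
\newcommand{\ceq}{\coloneqq}
\newcommand{\ban}[1]{\bigl\langle#1\bigr\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\title{A Short Proof of Polylogarithmic Regret\\ for Budget Allocation with Censored Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the problem of repeatedly dividing a budget among $K$ tasks whose rewards are seen only when they succeed.
Bachoc, Cesa-Bianchi, Cesari, and Colomboni proved that an optimistic algorithm has regret $O\bigl((\log T)^2\bigr)$ under diminishing returns.
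Their analysis first establishes that, after a burn-in phase, every task is observed at a linear rate.
We give a one-page proof that needs no such fact.
It rests on a deterministic inequality that bounds the regret of a round by the squared estimation errors, each weighted by the probability of observing its task in that round.
The regret bound then follows from a harmonic sum.
For success curves $z\mapsto z^{a_k}$ and mean rewards $\mu_k$, we obtain
$O\bigl(\log(KT)\log T\sum_k \frac{a_k}{(1-a_k)\mu_k}+1\bigr)$,
whereas the original constant is exponential in $1/(1-\max_k a_k)$.
The same argument proves their high-probability theorem for general curves, with smaller constants.
\end{abstract}

\section{Introduction}

In a bandit problem, the learner's decisions determine both what it earns and what it learns.
Budget allocation is a natural example: a platform that pays a worker little will seldom get that worker's task done, and so will seldom see how valuable the work is.
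\citet{bachoc} formalized this as \emph{censored semi-bandit} feedback.
Their main theorem says that, when extra budget has diminishing returns, a plain upper confidence bound (UCB) rule has polylogarithmic regret, although the actions form a continuum with no gap.

The apparent obstacle is that a poorly funded task may be poorly estimated, and much of the original proof goes into showing that no task stays poorly funded.
We show that this work can be skipped.
Under optimism, the regret of a round can be charged entirely to the tasks that received \emph{too much} budget, and those tasks are likely to be observed.

\subsection{Setting}

We use the model of \citet{bachoc}.
Fix $K\ge2$, write $[n]\ceq\{1,\dots,n\}$, and let $\Delta_K$ be the probability simplex in $\mathbb{R}^K$.
Each task $k$ has a known nondecreasing \emph{budget-to-success} curve $F_k\colon[0,1]\to[0,1]$, and we put $F(x)\ceq\bigl(F_k(x_k)\bigr)_{k\in[K]}$.
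The reward vectors $G_1,G_2,\ldots\in[0,1]^K$ are independent.
Each coordinate $G_{t,k}$ has the same law in every round, with unknown mean $\mu_k$; coordinates within a round may be dependent.
Successes are governed by jointly measurable random functions $B_{t,k}\colon[0,1]\to\{0,1\}$ with $\E B_{t,k}(z)=F_k(z)$, independent of one another and of the rewards.

In round $t$ the learner picks $X_t\in\Delta_K$.
For each $k$, it sees the completion indicator $C_{t,k}\ceq B_{t,k}(X_{t,k})$, and it sees and earns $C_{t,k}G_{t,k}$.
Let $x^\star$ maximize $\ban{\mu,F(\cdot)}$ over $\Delta_K$; a maximizer exists under either assumption below.
The realized and expected regrets are
\[
\cR_T\ceq\sum_{t=1}^T\ban{\mu,F(x^\star)-F(X_t)},
\qquad
R_T\ceq\E\,\cR_T .
\]
Let $\cF_t$ be generated by the learner's independent random seed and by $(C_{s,k},G_{s,k})_{s\le t,\,k\in[K]}$.
Then $X_t$ is $\cF_{t-1}$-measurable, and hence
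\begin{equation}\label{e:model}
\E[C_{t,k}\mid\cF_{t-1}]=F_k(X_{t,k}),
\qquad
G_{t,k}\text{ is independent of }(\cF_{t-1},C_{t,k}).
\end{equation}

\subsection{Our contributions}

We keep the algorithm, the tuning, and the hypotheses of \citet{bachoc}, and replace the analysis.
\begin{itemize}
\item For power curves, we prove their Theorem~1 with a constant that is linear in $K$ up to a logarithm (Theorem~\ref{t:power}).
The only outside result we use is Hoeffding's lemma.
\item For general diminishing returns, we prove both the high-probability and the expectation bounds of their Theorem~6, without the burn-in term and without a lower limit on the confidence parameter (Theorem~\ref{t:general} in Appendix~\ref{s:general}).
\end{itemize}

\subsection{Techniques and challenges}

\paragraph{Why the original proof needs a burn-in.}
Lemma~5 of \citet{bachoc} bounds the loss from optimizing an estimate $u$ in place of $\mu$ by a multiple of $\sum_k(u_k-\mu_k)^2$.
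The lemma applies only to allocations bounded away from the boundary, and it is useful only once every task is well estimated.
They secure both conditions by a bootstrap (their Lemma~4), which passes from the best-funded task to the cumulative success probability of every task, and then to each individual allocation.
The bootstrap relies on a martingale Bernstein bound for the completion counts (their Lemma~2).
A further calculation extracts the constant for power curves (their Proposition~1).

\paragraph{Weighting errors by observation probabilities.}
We bound the same loss by a multiple of
\[
\sum_k F_k(x_k)\,(u_k-\mu_k)^2,
\]
where $x$ is the allocation played.
This holds for every $u\ge\mu$, however large $u$ is and however close $x$ is to the boundary, so it applies from the first round.
The weight $F_k(x_k)$ is the probability of observing task $k$.
In expectation, then, a task is charged only when it is observed, and its $n$-th observation costs $O(\log(KT)/n)$.
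Lower bounds on the counts or on the played allocations have no role, so the bootstrap and the Bernstein bound disappear.
For power curves the constant comes out in closed form.

\subsection{Related work}

The closest work is \citet{bachoc}, whose proof is the only earlier one we know of.
We borrow their confidence intervals and their observation that an infinite slope at zero forces maximizers into the interior.
Our last step is the counting argument of their worst-case bound (their Theorem~3), with $\sum_n 1/n$ in place of $\sum_n 1/\sqrt n$.
\citet[Theorem~4.6]{montanari} obtain a polylogarithmic rate in a related model with unknown parametric curves.
Their algorithm explores explicitly and their smoothness conditions exclude power curves; see \citet[Appendix~G]{bachoc} for a comparison.

Weighting estimation errors by observation probabilities is an idea of \citet{wang}, who imposed a first-order condition of this kind on combinatorial bandits with triggered arms.
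\citet{liu} exchange these probabilities for observation indicators under the expectation, a step they call triggering probability equivalence.
Our inequality~\eqref{e:key} is a second-order counterpart of that condition, which we derive from concavity and optimism.
It is well known that curvature makes regret quadratic in the estimation error \citep[see, e.g.,][]{huang}.
Charging regret to over-allocated workers appears, for a discrete makespan objective, in \citet{maranjyan} and \citet{begunov}.

\section{Algorithm and polylogarithmic regret for power curves}

Algorithm~\ref{a:ucb} is the rule of \citet{bachoc}.
It keeps the completion counts and empirical means
\[
N_{t,k}\ceq\sum_{s=1}^tC_{s,k},
\qquad
\widehat\mu_{t,k}\ceq\frac1{N_{t,k}}\sum_{s=1}^tC_{s,k}G_{s,k},
\]
where $\widehat\mu_{t,k}\ceq0$ if $N_{t,k}=0$.

\begin{algorithm}[h]
\DontPrintSemicolon
\textbf{Input:} horizon $T$ and confidence parameter $\delta$; put $L\ceq\log(2/\delta)$\;
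\For{$t=1,\dots,T$}{
Set $U_{t-1,k}\ceq\widehat\mu_{t-1,k}+\sqrt{L/(1+N_{t-1,k})}$ for each $k\in[K]$\;
Play a maximizer $X_t$ of $\ban{U_{t-1},F(\cdot)}$ over $\Delta_K$\;
}
\caption{Optimistic allocation \citep{bachoc}}\label{a:ucb}
\end{algorithm}

\begin{assumption}\label{a:power}
Every task has $\mu_k>0$ and $F_k(z)=z^{a_k}$ for some $a_k\in(0,1)$.
\end{assumption}

Write $\mu_{\inf}\ceq\min_k\mu_k$, $a_{\min}\ceq\min_ka_k$, and $a_{\max}\ceq\max_ka_k$.

\begin{theorem}\label{t:power}
Let Assumption~\ref{a:power} hold and let $T\ge2$.
Algorithm~\ref{a:ucb} with $\delta=(KT)^{-2}$ satisfies
\begin{equation}\label{e:new}
R_T\le1+2\log(2K^2T^2)\,(1+\log T)\sum_{k=1}^K c_k,
\qquad
c_k\ceq\frac{a_k}{(1-a_k)\mu_k}.
\end{equation}
In particular, it satisfies the bound of \citet[Theorem~1]{bachoc},
\begin{equation}\label{e:old}
R_T\le800\,Q^{\frac9{1-a_{\max}}}(\log T)^2,
\qquad
Q\ceq\frac K{a_{\min}\mu_{\inf}(1-a_{\max})}.
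\end{equation}
\end{theorem}

\begin{proof}
\emph{Step 1: The regret of one round.}
Suppose that $u_k\ge\mu_k$ for all $k$, and let $x$ maximize $\ban{u,F(\cdot)}$ over $\Delta_K$.
We claim that
\begin{equation}\label{e:key}
\ban{\mu,F(x^\star)-F(x)}\le\frac12\sum_{k=1}^Kc_k\,F_k(x_k)\,(u_k-\mu_k)^2 .
\end{equation}
No $x_k$ is zero, since otherwise moving a small budget $h$ to task $k$ from a funded task would gain $u_kh^{a_k}$ and lose only $O(h)$.
The same is true of $x^\star$.
At an interior maximizer, the marginal values $u_kF_k'(x_k)$ are all equal.
The excess budgets $d_k\ceq x_k-x_k^\star$ sum to zero, so $\sum_ku_kF_k'(x_k)d_k=0$.
Adding this to the left side of \eqref{e:key} turns it into $\sum_kr_k$, where
\begin{equation}\label{e:split}
r_k\ceq(u_k-\mu_k)F_k'(x_k)\,d_k-\mu_k\bigl[F_k(x_k)-F_k'(x_k)\,d_k-F_k(x_k^\star)\bigr].
\end{equation}
The bracket is the gap at $x_k^\star$ between $F_k$ and its tangent at $x_k$, which is nonnegative by concavity.
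Thus $r_k\le0$ if $d_k\le0$.

If $d_k>0$, then $-F_k''\ge\alpha_k\ceq a_k(1-a_k)x_k^{a_k-2}$ on $[x_k^\star,x_k]$, so the bracket is at least $\alpha_kd_k^2/2$.
Maximizing a quadratic in $d_k$ gives
\begin{equation}\label{e:square}
r_k\le(u_k-\mu_k)F_k'(x_k)\,d_k-\frac{\mu_k\alpha_k}2d_k^2
\le\frac{F_k'(x_k)^2}{2\mu_k\alpha_k}(u_k-\mu_k)^2 .
\end{equation}
Since $F_k'(x_k)^2/(\mu_k\alpha_k)=c_kx_k^{a_k}=c_kF_k(x_k)$, this proves \eqref{e:key}.

\smallskip
\emph{Step 2: The confidence intervals.}
This step is standard and holds for any curves and any $\delta\in(0,1/2]$.
Let $\cE$ be the event that
\[
|\widehat\mu_{t,k}-\mu_k|\le\sqrt{L/(1+N_{t,k})}
\qquad\text{for all }0\le t\le T\text{ and }k\in[K].
\]
We show that $\Pb(\cE)\ge1-KT\delta$.
The inequality is automatic when $N_{t,k}=0$, because $L\ge1$.
Fix $k\in[K]$ and $n\in[T]$.
Let $I_t\ceq C_{t,k}\I\{N_{t-1,k}<n\}$ mark the first $n$ completions of task $k$, and put $Y\ceq\sum_{t=1}^TI_t(G_{t,k}-\mu_k)$.
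Hoeffding's lemma \citep{hoeffding} states that $\E e^{\lambda(G-\E G)}\le e^{\lambda^2/8}$ for every $[0,1]$-valued $G$ and every real $\lambda$.
By the independence in \eqref{e:model},
\[
\E\bigl[\exp\bigl(\lambda I_t(G_{t,k}-\mu_k)-\lambda^2I_t/8\bigr)\bigm|\cF_{t-1}\bigr]\le1 .
\]
Iterating over $t$ and using $\sum_tI_t\le n$ gives $\E e^{\lambda Y}\le e^{\lambda^2n/8}$.
Markov's inequality with $\lambda=\pm\sqrt{8L/n}$ shows that $|Y|/n\le\sqrt{L/(2n)}\le\sqrt{L/(1+n)}$ except with probability at most $2e^{-L}=\delta$.
Whenever $N_{t,k}=n$ we have $\widehat\mu_{t,k}-\mu_k=Y/n$, so a union bound over $k$ and $n$ completes the step.

\smallskip
\emph{Step 3: A harmonic sum.}
On $\cE$ we have $0\le U_{t-1,k}-\mu_k\le2\sqrt{L/(1+N_{t-1,k})}$.
Applying \eqref{e:key} with $u=U_{t-1}$ and $x=X_t$ in every round, we get, on $\cE$,
\begin{equation}\label{e:path}
\cR_T\le2L\sum_{k=1}^Kc_kS_k,
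\qquad
S_k\ceq\sum_{t=1}^T\frac{F_k(X_{t,k})}{1+N_{t-1,k}} .
\end{equation}
Put $Z_{t,k}\ceq C_{t,k}/(1+N_{t-1,k})$.
Its successive nonzero values are $1,\frac12,\frac13,\dots$.
Together with \eqref{e:model}, this gives
\begin{equation}\label{e:harmonic}
\sum_{t=1}^TZ_{t,k}\le1+\log T
\qquad\text{and}\qquad
S_k=\sum_{t=1}^T\E[Z_{t,k}\mid\cF_{t-1}].
\end{equation}
Hence $\E S_k\le1+\log T$.
Since $S_k\ge0$ and $\cR_T\le KT$ always hold,
\[
R_T\le(KT)^2\delta+2L(1+\log T)\sum_kc_k ,
\]
which is \eqref{e:new}.

For \eqref{e:old}, note that $\sum_kc_k\le Q$ and $2\le K\le Q$.
As $T\ge2$, we also have $1\le2\log T$ and $2K^2T^2\le T^{2K+3}\le T^{4K}$.
So \eqref{e:new} gives $R_T\le(4+24KQ)(\log T)^2\le25Q^2(\log T)^2$, which implies \eqref{e:old}.
\end{proof}

\begin{remark}[The role of optimism]
Optimism enters Step~1 through the sign of $u_k-\mu_k$, which lets us discard every task with $x_k\le x_k^\star$.
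Each remaining task is observed at least as often as under the optimal allocation.
This is also what makes the argument work for general curves in Appendix~\ref{s:general}.
\end{remark}

\begin{remark}[Size of the constants]
For $K=2$, square-root curves, and $\mu_1,\mu_2\ge1/4$, the bound \eqref{e:new} gives $R_T\le1+16\log(8T^2)(1+\log T)$.
In the corresponding bound of \citet[Lemma~6]{bachoc}, who did not try to optimize constants, the coefficient of $\log(8T^2)\log T$ is $2^{21}\sqrt2$.
\end{remark}

\section{Conclusions, limitations and future work}

The fast rate under diminishing returns follows from the one-round inequality \eqref{e:key} and the usual UCB bookkeeping.
The proof never has to determine how quickly the algorithm learns about any task.

We have treated only the fast-rate theorems of \citet{bachoc}, and not their worst-case or lower bounds.
As in those theorems, the curves are known and the maximization is exact.
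We have not settled their question of whether $(\log T)^2$ is the optimal rate.
In our proof one logarithm comes from the confidence width and the other from the harmonic sum, which suggests narrower intervals as a direction to explore.

\begin{thebibliography}{9}

\bibitem[Bachoc et~al.(2025)]{bachoc}
F.~Bachoc, N.~Cesa-Bianchi, T.~Cesari, and R.~Colomboni.
Online budget allocation with censored semi-bandit feedback.
arXiv:2508.05844, 2025.
Result numbers refer to the revised version with this title.

\bibitem[Begunov et~al.(2026)]{begunov}
G.~Begunov, I.~Latypov, Y.~Dorn, and A.~Tyurin.
Improved analysis of adaptive task allocation and non-stationary processing times.
arXiv:2610.18265, 2026.

\bibitem[Freedman(1973)]{freedman}
D.~Freedman.
Another note on the Borel--Cantelli lemma and the strong law, with the Poisson approximation as a by-product.
\emph{Annals of Probability}, 1(6):910--925, 1973.

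\bibitem[Hoeffding(1963)]{hoeffding}
W.~Hoeffding.
Probability inequalities for sums of bounded random variables.
\emph{Journal of the American Statistical Association}, 58(301):13--30, 1963.

\bibitem[Huang et~al.(2017)]{huang}
R.~Huang, T.~Lattimore, A.~Gy\"orgy, and C.~Szepesv\'ari.
Following the leader and fast rates in linear prediction: Curved constraint sets and other regularities.
arXiv:1702.03040, 2017.

\bibitem[Liu et~al.(2023)]{liu}
X.~Liu, J.~Zuo, S.~Wang, J.~C.~S. Lui, M.~Hajiesmaili, A.~Wierman, and W.~Chen.
Contextual combinatorial bandits with probabilistically triggered arms.
In \emph{ICML}, 2023. arXiv:2303.17110.

\bibitem[Maranjyan et~al.(2025)]{maranjyan}
A.~Maranjyan, E.~M. Saad, P.~Richt\'arik, and F.~Orabona.
ATA: Adaptive task allocation for efficient resource management in distributed machine learning.
In \emph{ICML}, 2025.

\bibitem[Montanari et~al.(2026)]{montanari}
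G.~Montanari, C.~Fiegel, C.~Pla, A.~Saha, and V.~Perchet.
Learning to allocate resources with censored feedback.
arXiv:2602.06565, 2026.

\bibitem[Wang and Chen(2017)]{wang}
Q.~Wang and W.~Chen.
Improving regret bounds for combinatorial semi-bandits with probabilistically triggered arms and its applications.
In \emph{NeurIPS}, 2017. arXiv:1703.01610.

\end{thebibliography}

\appendix

\section{Polylogarithmic regret for general diminishing returns}\label{s:general}

We now turn to the wider class of curves in Assumption~2 of \citet{bachoc}.

\begin{assumption}\label{a:general}
Each $F_k$ is $C^1$ on $(0,1]$, and $F_k'(z)\to\infty$ as $z\downarrow0$.
For every $\e\in(0,1)$ there is $\alpha(\e)>0$ such that
\[
F_k(w)\le F_k(z)+F_k'(z)(w-z)-\frac{\alpha(\e)}2(w-z)^2
\qquad\text{for all }k\in[K]\text{ and }w,z\in[\e,1].
\]
\end{assumption}

Monotonicity and concavity give $F_k(h)-F_k(0)\ge hF_k'(h)$, so $\bigl(F_k(h)-F_k(0)\bigr)/h\to\infty$ as $h\downarrow0$.
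It follows that $F_k>0$ on $(0,1]$.
It also follows, by the budget transfer of Step~1, that every maximizer of $\ban{u,F(\cdot)}$ is interior when all $u_k>0$.\footnote{Maximizers exist even if some $F_k$ jumps at $0$.
Replacing each $F_k(0)$ by $F_k(0^+)$ makes the objective continuous, can only raise it on the boundary, and leaves it unchanged inside.
The new objective has a maximizer, which is interior by the same argument and therefore also maximizes the original one.}

Let $M(\e)$ be a common Lipschitz constant of the curves on $[\e,1]$.
For $\mu_{\inf}>0$, define
\[
\e_0\ceq\inf\Bigl\{z\in(0,1]:\min_iF_i'(z)\le\frac2{\mu_{\inf}}\max_iF_i'(1/K)\Bigr\},
\qquad
\Gamma\ceq\frac{K\,M(\e_0)^2}{\mu_{\inf}\,\alpha(\e_0)\min_kF_k(\e_0)} .
\]
The set contains $1/K$ and the slopes diverge at zero, so $0<\e_0\le1/K$.
Because each $F_i'$ is decreasing, $\e_0$ is the number that \citet{bachoc} call $u_{\inf}$.

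\begin{theorem}\label{t:general}
Let Assumption~\ref{a:general} hold, and let $\mu\in(0,1]^K$, $T\ge3$, and $\delta\in(0,1/2]$.
With probability at least $1-K/T-KT\delta$, Algorithm~\ref{a:ucb} satisfies
\[
\cR_T\le12\,\Gamma\log(2/\delta)\log T .
\]
If $\delta=(KT)^{-2}$, then $R_T\le1+4\,\Gamma\log(2K^2T^2)\log T$.
\end{theorem}

Both bounds in Theorem~6 of \citet{bachoc} equal $64\,\Gamma\log(2/\delta)\log T$ plus terms exceeding $3K^2$, and the first is asserted with the same probability as ours.
Theorem~\ref{t:general} therefore implies both.

\begin{proof}
\emph{The optimal allocation.}
We first check that $x_k^\star\ge\e_0$ for all $k$, arguing as in Lemma~3 of \citet{bachoc}.
Choose $j$ with $x_j^\star\ge1/K$.
Equality of marginal values gives
\[
\mu_{\inf}F_k'(x_k^\star)\le\mu_kF_k'(x_k^\star)=\mu_jF_j'(x_j^\star)\le F_j'(1/K),
\]
so $x_k^\star$ belongs to the set defining $\e_0$.

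\smallskip
\emph{The expected regret.}
Take $u$ and $x$ as in Step~1.
Since $x$ is interior, the regret of $x$ is again the sum of the terms \eqref{e:split}, and $r_k\le0$ if $d_k\le0$.
If $d_k>0$, then $\e_0\le x_k^\star<x_k$.
In this case \eqref{e:square} holds with $\alpha_k=\alpha(\e_0)$, while $0\le F_k'(x_k)\le M(\e_0)$ and $F_k(x_k)\ge F_k(\e_0)$.
Hence \eqref{e:key} holds with every $c_k$ replaced by $\Gamma/K$.
Steps~2 and~3 now give \eqref{e:path} with these constants, as well as
$R_T\le(KT)^2\delta+2L\Gamma(1+\log T)$.
Since $\log T\ge1$, the bound on $R_T$ follows.

\smallskip
\emph{The realized regret.}
We use a classical exponential comparison between a sum and the sum of its conditional means \citep[cf.][]{freedman}.
As $Z_{t,k}\in[0,1]$ and $e^{-z}\le1-z/2$ on $[0,1]$,
\[
\E[e^{-Z_{t,k}}\mid\cF_{t-1}]\le\exp\bigl(-\tfrac12\E[Z_{t,k}\mid\cF_{t-1}]\bigr).
\]
Iterating over $t$ gives $\E\exp\bigl(S_k/2-\sum_tZ_{t,k}\bigr)\le1$, so $\E e^{S_k/2}\le eT$ by \eqref{e:harmonic}.
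By Markov's inequality, $S_k\le2+4\log T\le6\log T$ except with probability at most $1/T$.
With probability at least $1-K/T-KT\delta$, this holds for every $k$ and $\cE$ occurs.
On that event, \eqref{e:path} gives $\cR_T\le12L\Gamma\log T$.
\end{proof}

\end{document}
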